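\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\xx}{\mathsf{x}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks

\title{Near-Optimal Quantum Estimation of Every Additive Functional\\ of Discrete Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
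\maketitle

\begin{abstract}
For every bounded Borel function $f$, we determine up to logarithmic factors the least error with which $T$ purified quantum queries can estimate the functional $\sum_{i=1}^n f(p_i)$ of a discrete distribution. The answer is the value of an explicit approximation problem in one real variable. For the $q$-Tsallis entropy our methods lose no logarithms, and they give the query complexity up to a constant factor, jointly in $n$ and the error $\eps$:
\begin{itemize}
\item For $0<q<1$, it is $\Theta\big((n/\eps)^{\frac1{2q}}+n^{1-q}/\eps\big)$. When $q>1/2$, this is polynomially smaller than the bounds of Chen, Gao, Li, Wang, and Wang (2026) and their subsequent improvements.
\item For $1<q<3/2$, it is $\Theta\big(\min\{\eps^{-\frac1{2(q-1)}},\,n^{1-q/2}/\sqrt\eps\}+1/\eps\big)$.
\item For $q\ge3/2$, it is $\Theta(1/\eps)$.
\end{itemize}
\end{abstract}

\section{Introduction}

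Many statistics of a distribution $p=(p_i)_{i=1}^n$ have the additive form $S_f(p)=\sum_{i=1}^n f(p_i)$. Quantum algorithms for them were developed mainly for entropies \cite{LW19,GL20,WZL24,SJ25}. Chen, Gao, Li, Wang, and Wang \cite{CGL26} gave a general upper bound, the multi-level framework, which applies when $f$ has suitable polynomial approximations on geometrically shrinking intervals. Their main application is the Tsallis entropy
\[
\mathrm H_q^{\mathrm{Tsa}}(p)=\frac{F_q(p)-1}{1-q},\qquad F_q(p)=\sum_{i=1}^np_i^q .
\]
They obtained $\widetilde O(n^{1/q-1/2}/\eps^{1/q})$ queries for $q<1$, and a bound for $q>1$ that is nearly tight when $n$ is unrestricted.

Gao, Xiong, and Li \cite{GXL26} and Xiong, Gao, Wang, and Li \cite{XGWL26} then showed that this framework is not optimal in general. They improved the bound for $q<1$ and nearly matched the lower bound for $q\le1/2$. A polynomial gap remained for $1/2<q<1$. The multi-level method has also been carried over to quantum states \cite{HLZ26}. In this line of work, optimality is proved separately for each functional, mostly by lifting a sample lower bound. This suggests a broader question:
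\[
\textit{Can the optimal quantum error be read off from $f$, for an arbitrary $f$?}
\]
We show that it can, up to logarithmic factors.

\subsection{Main results}

An algorithm may query a unitary $\cO_p$, its inverse, and their controlled versions, where
\[
\cO_p\ket{\mathbf0}\ket{\mathbf0}=\sum_{i=1}^n\sqrt{p_i}\,\ket i\ket{\phi_i}.
\]
The $\ket{\phi_i}$ are unknown unit vectors in a register of arbitrary finite dimension. Let $\cE_n(f,T)$ be the infimum of the $\eps$ such that $T$ queries suffice to estimate $S_f(p)$ within $\eps$, with probability at least $2/3$, for every such oracle.

Put $w(x)=x+1/n$, so that $\sum_iw(p_i)=2$. Define
\begin{equation}\label{eq:K}
K_n(f,T)=\inf_{\substack{c\in\R\\ g\in C^2[0,1]}}\ \sup_{0\le x\le1}\ \max\left\{\frac{|f(x)-cx-g(x)|}{w(x)},\ \frac{\sqrt{x(1-x)}\,|g'(x)|}{T\sqrt{w(x)}},\ \frac{x(1-x)\,|g''(x)|}{T^2\,w(x)}\right\}.
\end{equation}
This is a weighted $K$-functional in the style of Ditzian and Totik \cite{DT87}.

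\begin{theorem}[Theorems~\ref{thm:upper} and~\ref{thm:lower} combined]\label{thm:main}
There is an absolute constant $C$ such that, for every bounded Borel $f\colon[0,1]\to\R$ and all integers $n\ge3$ and $T\ge2$,
\[
\frac{K_n(f,T)}{C\log(nT)}\ \le\ \cE_n(f,T)\ \le\ C\,K_n(f,T)\log T .
\]
\end{theorem}

Unlike the main theorem of \cite{CGL26}, Theorem~\ref{thm:main} has no approximation or tail hypothesis, and it comes with a lower bound for every $f$. Its logarithmic factors multiply the error. Our results concern worst-case query complexity only: we do not bound gate counts, and we do not retain the four-ancilla guarantee of \cite{CGL26}.

For power functions, both logarithms can be removed.

\begin{theorem}[Tsallis entropy; Theorems~\ref{thm:small}, \ref{thm:large}, and~\ref{thm:tsalower} combined]\label{thm:tsallis}
Fix $q>0$ with $q\neq1$. There is $c_q>0$ such that, for all $n\ge3$ and $0<\eps\le c_q\max\{1,n^{1-q}\}$, the query complexity of estimating $\mathrm H_q^{\mathrm{Tsa}}(p)$ within $\eps$ is given by the last column of Table~\ref{tab}.
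\end{theorem}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{2}
\begin{tabular}{|c|c|c|}
\hline
Order&Previous upper bound&This paper\\\hline
$0<q\le\frac12$&$\widetilde O\big((\frac n\eps)^{\frac1{2q}}\big)$ \cite{GXL26,XGWL26}&$\Theta\big((\frac n\eps)^{\frac1{2q}}\big)$\\\hline
$\frac12<q<1$&$\widetilde O\big(\min\{\frac{n^{3/2-q}}\eps,\ \sqrt n(\frac n\eps)^{\frac1{2q}}+\frac{n^{1-q}}\eps\}\big)$ \cite{GXL26,XGWL26}&$\Theta\big((\frac n\eps)^{\frac1{2q}}+\frac{n^{1-q}}\eps\big)$\\\hline
$1<q<\frac32$&$\widetilde O\big(\eps^{-\frac1{2(q-1)}}\big)$ \cite{CGL26}&$\Theta\big(\min\{\eps^{-\frac1{2(q-1)}},\frac{n^{1-q/2}}{\sqrt\eps}\}+\frac1\eps\big)$\\\hline
$q\ge\frac32$&$\widetilde O(\frac1\eps)$ \cite{CGL26}&$\Theta(\frac1\eps)$\\\hline
\end{tabular}
\caption{Queries needed for the $q$-Tsallis entropy. Integer orders were already treated in \cite{Wan25}.}\label{tab}
\end{table}

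For example, at $q=3/4$ and constant error, the cost falls from $\widetilde O(n^{3/4})$ to $\Theta(n^{2/3})$. The lower bounds remove the square-root logarithms lost in \cite{CGL26}, as well as the restriction there that $\eps$ not be too small when $q<1/2$. The regime $n^{1-q/2}/\sqrt\eps$ appears to be new in both directions.

\begin{corollary}[R\'enyi entropy]\label{cor:renyi}
For fixed $0<q<1$ and $0<\eps\le1$, the R\'enyi entropy $\frac1{1-q}\log F_q(p)$ can be estimated within $\eps$ using $O\big((n/\eps)^{\frac1{2q}}+n^{\frac1{2q}-\frac12}/\eps\big)$ queries.
\end{corollary}

For $1/2<q<1$, this improves the bound $\widetilde O(n^{1/(2q)}/\eps)$ of \cite{XGWL26} and matches the lower bound of that paper up to logarithms.

The quantity $K_n$ also has a classical meaning: it is a bias--variance bound for the plug-in estimator, of the kind studied in \cite{JVHW17}. This limits the quantum advantage over the simplest classical method.

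\begin{corollary}\label{cor:plugin}
In the setting of Theorem~\ref{thm:main}, let $\hat p$ be the empirical distribution of $T^2$ independent samples from $p$. Then
$\mathbb E|S_f(\hat p)-S_f(p)|\le8K_n(f,T)=O(\cE_n(f,T)\log(nT))$.
\end{corollary}

Theorem~\ref{thm:main} conflicts with one statement in the literature. For $f(x)=-x\log x$, the choice $g(x)=-x\log(x+T^{-2})$ gives $K_n(f,T)=O(n/T^2+(\log T)/T)$. This is incompatible with the $\Omega(\sqrt n/\eps)$ bound stated in \cite[Theorem 6]{SJ25}. The argument there charges $\Omega(1/\eps)$ queries for the Hamming weight of a block of $\Theta(1/\eps)$ bits. However, its blocks have constant average weight, and a constant weight can be found with $O(1/\sqrt\eps)$ queries. The algorithm of \cite{SJ25} is unaffected.

\subsection{Techniques}

\paragraph{Limitations of prior approaches.}
A multi-level algorithm resolves a probability scale inside each step of amplitude estimation, so the two costs multiply. The second algorithm of \cite{GXL26} instead learns $p$, linearizes the functional, and estimates a mean. The costs then add, but learning all $n$ probabilities is expensive.

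\paragraph{Our upper bound: linearizing without learning.}
We linearize inside a solution of Belovs's adversary program for state-generating oracles \cite{Bel19}. Pairs of distributions are separated into near and far pairs by a Gaussian kernel of inverse variance $\lambda$. Far pairs cost $\sqrt{H\lambda}$, where $H$ measures the curvature of the functional. Near pairs cost $(\sigma+\sqrt{H/\lambda})/\eps$, where $\sigma$ measures its gradient. Taking $\lambda=1/\eps$ gives $\sigma/\eps+\sqrt{H/\eps}$. The required identities hold exactly if distance is measured through the functions $x\mapsto1/(x-z)$, so we approximate $f$ by a superposition of these.

\paragraph{Our lower bound: one frequency at a time.}
We show that an accurate estimator forces every localized Fourier coefficient of $f(\sin^2(\alpha/2))$ to be small. The proof uses the adversary progress function \cite{Amb02,HLS07} with a tensor-power matrix, as in \cite{Bel19}. Our matrix is a damped Fourier multiplier. It connects two priors that agree at low frequencies, a Fourier analogue of moment matching (see \cite{KMSS26} for quantum lower bounds from moment matching). Bernstein's classical dyadic argument for inverse approximation theorems then produces the function $g$ in \eqref{eq:K}.

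\subsection{Open questions}
\begin{itemize}
\item Is there an explicit formula for $\cE_n(f,T)$ that is accurate up to an absolute constant?
\item Can the bounds of Theorem~\ref{thm:tsallis} be attained with few ancillas and polylogarithmically many gates per query?
\end{itemize}

\section{Preliminaries}

\subsection{Notations}
We write $a\lesssim b$ for $a=O(b)$. Implied constants are absolute, except that they may depend on $q$ in statements about $F_q$. The divided difference of $g$ is $g[x,y]=(g(x)-g(y))/(x-y)$, with $g[x,x]=g'(x)$.

We identify $\TT=\R/2\pi\mathbb Z$ with $[-\pi,\pi)$. Integrals, norms, and convolutions on $\TT$ use the uniform probability measure. Put $\xx(\alpha)=\sin^2(\alpha/2)$. Every even trigonometric polynomial equals $P\circ\xx$ for an algebraic polynomial $P$ of the same degree.

\subsection{Quantum subroutines}

\begin{theorem}[{Amplitude estimation \cite[Theorem 12 and its proof]{BHMT02}}]\label{thm:ae}
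Given a symbol $i$, write $p_i=\xx(\alpha)$ with $\alpha\in[0,\pi]$. Then $O(T)$ queries suffice to estimate $\alpha$ within $1/T$ with probability at least $8/\pi^2$.
\end{theorem}

\begin{theorem}[{\cite[Theorem 2]{Bel19}}]\label{thm:belovs}
Let $\mathcal D_0,\mathcal D_1$ be finite sets of unit vectors in a space $\mathcal X$. Suppose there are a space $\mathcal W$ and vectors $\mathbf u_\psi\in\mathcal W$, $\mathbf v_\psi\in\mathcal X\otimes\mathcal W$ such that
\[
\langle\mathbf v_\psi,(\psi-\psi')\otimes\mathbf u_{\psi'}\rangle+\langle(\psi-\psi')\otimes\mathbf u_\psi,\mathbf v_{\psi'}\rangle=1\qquad(\psi\in\mathcal D_0,\ \psi'\in\mathcal D_1).
\]
Then, given any unitary preparing a state in $\mathcal D_0\cup\mathcal D_1$, its class can be decided with bounded error using $O(\max_\psi(\|\mathbf u_\psi\|^2+\|\mathbf v_\psi\|^2))$ queries.
\end{theorem}

\subsection{Polynomial approximations}

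Fix a smooth even $\chi\colon\R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. For an integer $m\ge1$, let
\[
V_m(s)=\sum_{\xi\in\mathbb Z}\chi(\xi/m)e^{\ii\xi s},\qquad J_m=V_m/\|V_m\|_2 .
\]
These functions are real and even, and $\int V_m=1$. Also $V_m(0)\ge\|V_m\|_2^2\ge m$. By Poisson summation, $|V_m^{(j)}(s)|\lesssim m^{j+1}(1+m|s|)^{-4}$ on $\TT$ for $j=0,1,2$. Consequently,
\begin{equation}\label{eq:kernel}
J_m(0)^2\ge m,\qquad\int|V_m^{(j)}(s)|(1+m|s|)^2\lesssim m^j,\qquad\int J_m(s)^2(1+m|s|)^4\lesssim1 .
\end{equation}

\begin{lemma}\label{lem:endpoint}
Let $P$ be a polynomial of degree at most $32m$ with $P(0)=0$. If $|P|\le w+m^{-2}$ on $[0,1]$, then $|P|\lesssim w$ on $[0,1]$.
\end{lemma}
\begin{proof}
This is immediate if $n\le m^2$. Otherwise the polynomial $P(x)/x$ is bounded by $5$ on $[\tau,1]$, where $\tau=1/(2m^2)$. By the extremal growth property of Chebyshev polynomials, it is bounded by $5e^{O(m\sqrt\tau)}=O(1)$ on $[0,1]$.
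\end{proof}

\section{Estimation by Gaussian Localization}

\subsection{From factorizations to estimators}

\begin{definition}
Let $\cP_0,\cP_1$ be sets of distributions and let $Z\colon\cP_0\times\cP_1\to\R$. We write $\cost(Z)\le\Lambda$ if
\[
Z(p,r)=\sum_{i=1}^n(p_i-r_i)Z_i(p,r),\qquad Z_i(p,r)=\langle A_i(p),B(r)\rangle=\langle B'(p),A_i'(r)\rangle,
\]
for vectors in real Hilbert spaces satisfying
\[
\|B(r)\|,\|B'(p)\|\le1,\qquad\sum_ip_i\|A_i(p)\|^2\le\Lambda^2,\qquad\sum_ir_i\|A_i'(r)\|^2\le\Lambda^2 .
\]
\end{definition}

We use three rules.
\begin{enumerate}
\item Cost is subadditive. Given terms of costs $\Lambda_j$ with total $\Lambda$, take direct sums, scaling the $B$-vectors by $\sqrt{\Lambda_j/\Lambda}$ and the $A$-vectors by the reciprocal. Direct integrals give the same rule for continuous families.
\item Multiplying $Z$ by $\langle y(p),y'(r)\rangle$ multiplies the cost by at most $\sup\|y\|\sup\|y'\|$. This follows by taking tensor products.
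\item If $\cP_0=\cP_1$ and each $Z_i$ is symmetric or antisymmetric, the second factorization follows from the first by exchanging $p$ and $r$.
\end{enumerate}

\begin{lemma}\label{lem:estimate}
Let $G$ be a bounded real function on a set $\cP$ of distributions. Suppose that for every $\gamma>0$ there is $E\colon\cP\times\cP\to\R$ with
\[
\cost(1-E)+\gamma^{-1}\cost\big((G(p)-G(r))E\big)\le\Lambda_\gamma:=a/\gamma+\sqrt{b/\gamma}.
\]
Then, for $p\in\cP$, the value $G(p)$ can be estimated within $\eps$ with probability at least $0.9$ using $O(\Lambda_\eps)$ queries.
\end{lemma}
\begin{proof}
We first distinguish $\cP_0=\{G\ge\tau+\gamma/2\}$ from $\cP_1=\{G\le\tau-\gamma/2\}$. If either set is empty, no query is needed. On $\cP_0\times\cP_1$,
\[
\frac1{G(p)-G(r)}=\int_0^\infty e^{-s(G(p)-\tau)}e^{-s(\tau-G(r))}\,ds
\]
is an inner product of vectors of norm at most $\gamma^{-1/2}$. By Rules 1 and 2, the constant function $1=(1-E)+E$ has cost at most $\Lambda=\Lambda_\gamma$ there.

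Let $\psi=\sum_i\psi_i$ and $\psi'=\sum_i\psi_i'$ be states for $p\in\cP_0$ and $r\in\cP_1$, split according to the symbol register. Set
\[
\mathbf u_\psi=\sqrt\Lambda B'(p),\quad\mathbf v_\psi=\sum_i\frac{\psi_i\otimes A_i(p)}{\sqrt\Lambda},\qquad
\mathbf u_{\psi'}=\sqrt\Lambda B(r),\quad\mathbf v_{\psi'}=\sum_i\frac{\psi'_i\otimes A'_i(r)}{\sqrt\Lambda}.
\]
As in \cite[Eq.~(5)]{Bel19}, we have $\langle\psi_i,\psi_i-\psi_i'\rangle+\langle\psi_i-\psi_i',\psi_i'\rangle=p_i-r_i$. So the constraint of Theorem~\ref{thm:belovs} reads $\sum_i(p_i-r_i)Z_i=1$, which holds. The objective is at most $2\Lambda$.

Apply that theorem to finite nets of the two classes of states, for which the vectors span a finite-dimensional space. The query bound $O(\Lambda)$ does not depend on the nets. Every admissible oracle is close to one preparing a net point, so sufficiently fine nets give a bounded-error test for all admissible oracles.

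To estimate $G$, let $\ell_j=2\eps(3/2)^j$ and start with an interval of some length $\ell_j$ containing the range of $G$. At stage $j\ge1$, run the test whose gap is the middle third of the current interval, and discard the outer third that the answer excludes. Use $O(j)$ repetitions to make the failure probability at most $2^{-j}/10$. After stage $1$, output the midpoint. The total cost is $O(\sum_{j\ge1}j\Lambda_{\ell_j/3})=O(\Lambda_\eps)$.
\end{proof}

\subsection{Main algorithm and its analysis}

For $z=u+\ii v$ with $v>0$, let
\[
R_z(x)=\frac{(x-u)^2}{(x-u)^2+v^2}.
\]

\begin{theorem}\label{thm:rational}
Let $v_0>0$, and let $\mu$ be a real signed measure on $\{u+\ii v:0\le u\le1,\ v\ge v_0\}$, possibly of infinite total variation, with $\int v^{-2}\,d|\mu|<\infty$. Let $g$ be the sum of an affine function and $\int R_z\,d\mu(z)$. For a set $\cP$ of distributions, put
\[
h(x)=\int\frac{d|\mu|(z)}{|x-z|^2},\qquad\sigma^2=\sup_{p\in\cP}\sum_ip_ig'(p_i)^2,\qquad H=\sup_{p\in\cP}\sum_ip_ih(p_i).
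\]
Then, for $p\in\cP$, the value $S_g(p)$ can be estimated within $\eps$ with probability at least $0.9$ using $O(\sigma/\eps+\sqrt{H/\eps})$ queries.
\end{theorem}
\begin{proof}
\emph{Two identities.} Let $e_z(x)=v/(x-z)$, so that $R_z=1-\im e_z$. For $x,y\in[0,1]$, write
\[
\delta_z=e_z(y)-e_z(x)=\frac{v(x-y)}{(x-z)(y-z)}.
\]
We have $e_z[x,y]=-e_z(y)/(x-z)=e_z'(x)-\delta_z/(x-z)$ and $\im\frac1{y-z}=v/|y-z|^2$. Hence
\begin{equation}\label{eq:two}
R_z[x,y]=R_z'(x)+\im\frac{\delta_z}{x-z},\qquad\frac{|\delta_z|^2}{x-y}=\im\frac{\delta_z}{x-\bar z},
\end{equation}
where $|\delta_z|^2/(x-y)$ is read as $0$ when $x=y$.

Regard $L^2(|\mu|;\mathbb C)$ as a real Hilbert space. It contains $\Phi(x)=(e_z(x)-e_z(0))_z$, because $|e_z(x)-e_z(0)|\le1/v$. Let $d(x,y)=\|\Phi(x)-\Phi(y)\|^2/(x-y)$, with $d(x,x)=0$. Integrating the identities \eqref{eq:two} against $\mu$ and $|\mu|$, respectively, gives
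\begin{equation}\label{eq:linear}
g[x,y]=g'(x)+\langle a(x),\Phi(y)-\Phi(x)\rangle,\qquad d(x,y)=\langle b(x),\Phi(y)-\Phi(x)\rangle,
\end{equation}
for vectors $a(x),b(x)$ that do not depend on $y$ and satisfy $\|a(x)\|^2=\|b(x)\|^2=h(x)$.

\emph{The Gaussian kernel.} Put $\Phi(p)=\bigoplus_i\Phi(p_i)$, $D(p,r)=\|\Phi(p)-\Phi(r)\|^2$, and $E_s=e^{-sD/2}$. The standard coherent states $\mathsf C(y)=e^{-\|y\|^2/2}\bigoplus_{j\ge0}y^{\otimes j}/\sqrt{j!}$ satisfy $\langle\mathsf C(y),\mathsf C(y')\rangle=e^{-\|y-y'\|^2/2}$. Differentiating in a direction $a$ gives
\[
\|\partial_a\mathsf C(y)\|=\|a\|,\qquad\langle\partial_a\mathsf C(y),\mathsf C(y')\rangle=\langle a,y'-y\rangle e^{-\|y-y'\|^2/2}.
\]
Let $a_i$ and $b_i$ denote $a(p_i)$ and $b(p_i)$ placed in the $i$th summand. Take $y=\sqrt s\,\Phi(p)$ and the unit vector $B(r)=\mathsf C(\sqrt s\,\Phi(r))$. By \eqref{eq:linear},
\begin{align*}
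g[p_i,r_i]\,E_s&=\big\langle g'(p_i)\mathsf C(y)+s^{-1/2}\partial_{a_i}\mathsf C(y),\ B(r)\big\rangle,\\
d(p_i,r_i)\,E_s&=\big\langle s^{-1/2}\partial_{b_i}\mathsf C(y),\ B(r)\big\rangle .
\end{align*}
The first left-hand side is symmetric in $(p,r)$, and the second is antisymmetric. Multiplying by $p_i-r_i$ and summing over $i$, we obtain
\[
\cost\big((S_g(p)-S_g(r))E_s\big)\le\sigma+\sqrt{H/s},\qquad\cost(DE_s)\le\sqrt{H/s}.
\]

\emph{Complexity analysis.} Since $1-E_\lambda=\frac12\int_0^\lambda DE_s\,ds$, Rule 1 gives $\cost(1-E_\lambda)\le\sqrt{H\lambda}$. Thus Lemma~\ref{lem:estimate} applies with $E=E_{1/\gamma}$ and $\Lambda_\gamma=\sigma/\gamma+2\sqrt{H/\gamma}$.
\end{proof}

\subsection{Arbitrary functionals}

\begin{theorem}\label{thm:upper}
For all bounded $f$, $n\ge3$, and $T\ge2$, we have $\cE_n(f,T)\lesssim K_n(f,T)\log T$.
\end{theorem}
\begin{proof}
Fix $\kappa>K_n(f,T)$, and choose $c,g$ for which the three terms in \eqref{eq:K} are at most $\kappa$. We first obtain error $O(\kappa\log T)$ with $O(T)$ queries.

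\emph{The endpoints.} Let $x_0=1/(nT^2)$. Let $g_1$ equal $g$ on $[x_0,3/4]$, continued by its tangent lines on both sides. Let $g_2=(g-g_1)\mathbf1_{[3/4,1]}$. For $x\le x_0$, Taylor's formula gives $|g(x)-g_1(x)|\le\int_0^{x_0}u|g''(u)|\,du\lesssim\kappa/n$. Therefore
\[
f(x)=cx+g_1(x)+g_2(x)+O(\kappa w(x))\qquad(0\le x\le1).
\]
Moreover, using that $w(x)/x$ is decreasing,
\begin{equation}\label{eq:g1}
xg_1'(x)^2\lesssim\kappa^2T^2w(x),\qquad|g_1''(u)|\le4\kappa T^2\Big(1+\frac1{nu}\Big)\mathbf1_{[x_0,3/4]}(u)\le8\kappa T^4 .
\end{equation}

Take the most frequent symbol $i$ in a sufficiently large constant number of samples. With probability at least $0.99$, no other symbol has probability above $3/4$, and then $S_{g_2}(p)=g_2(p_i)$. Since $(\xx')^2=\xx(1-\xx)$, the function $g_2\circ\xx$ is $O(\kappa T)$-Lipschitz. So Theorem~\ref{thm:ae} estimates $g_2(p_i)$ within $O(\kappa)$.

\emph{Rational approximation.} Up to an affine function, $g_1(x)=\frac12\int g_1''(u)|x-u|\,du$. Also $|x-u|=\frac2\pi\int_0^\infty R_{u+\ii v}(x)\,dv$. Truncate the latter integral to $v\ge v_0=T^{-4}$, and adjust the constant term so that the resulting function $\tilde g$ agrees with $g_1$ at $0$. Then $\tilde g$ has the form required by Theorem~\ref{thm:rational}, with $d\mu=\pi^{-1}g_1''(u)\,du\,dv$.

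The part removed from $|s|$ is $\frac2\pi\int_0^{v_0}\frac{s^2}{s^2+v^2}\,dv$, which has total variation $4v_0/\pi$ as a function of $s\in\R$. Hence $|g_1'-\tilde g'|\lesssim v_0\|g_1''\|_\infty\lesssim\kappa$. It follows that $|g_1(x)-\tilde g(x)|\lesssim\kappa x$ and, by \eqref{eq:g1}, that $\sigma\lesssim\kappa T$ for $\tilde g$.

\emph{Curvature.} Integrating over $v$ gives
\[
xh(x)\lesssim\kappa T^2\int_{x_0}^{3/4}\frac{x\,(1+\frac1{nu})}{|x-u|+v_0}\,du .
\]
Where $u\ge\min\{x/2,1/n\}$, the numerator is at most $2w(x)$, so this range contributes $O(w(x)\log T)$ to the integral. On the remaining range the integrand is at most $4/(nu)$, and $\int_{x_0}^{1/n}\frac{4\,du}{nu}=\frac8n\log T$. Thus $H\lesssim\kappa T^2\log T$.

Theorem~\ref{thm:rational} now estimates $S_{\tilde g}$ within $\kappa\log T$ using $O(T)$ queries. Adding $c$ and the estimate of $S_{g_2}$ gives error $O(\kappa\log T)$, with probability at least $8/\pi^2-0.11>2/3$.

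\emph{The query budget.} We have shown $\cE_n(f,C_0T)\lesssim K_n(f,T)\log T$ for an absolute integer $C_0$. For $T\ge2C_0$, apply this with $T'=\lfloor T/C_0\rfloor$ and use $K_n(f,T')\le(T/T')^2K_n(f,T)$. For $T<2C_0$, integrating the bound on $g'$ gives $|g(x)-g(0)|\lesssim\kappa w(x)$. So the constant output $c+ng(0)$ has error $O(\kappa)$.
\end{proof}

\section{Tsallis Entropy Estimation}

It suffices to estimate $F_q$. For $0<q<2$, let $b_q=\frac2\pi\sin\frac{\pi q}2$. We truncate the classical formula $x^q=b_q\int_0^\infty R_{\ii v}(x)v^{q-1}\,dv$ and apply Theorem~\ref{thm:rational} to
\[
g(x)=b_q\int_{v_0}^\infty\frac{x^2}{x^2+v^2}\,v^{q-1}\,dv .
\]

\begin{proposition}\label{prop:power}
For this $g$ and all $x\in[0,1]$,
\[
0\le x^q-g(x)\lesssim\min\{x,v_0\}^q,\qquad0\le g'(x)\le2xh(x)\lesssim x\max\{x,v_0\}^{q-2}.
\]
\end{proposition}
\begin{proof}
The omitted integral is at most $x^q$ and at most $b_qv_0^q/q$. The derivative of $x^2/(x^2+v^2)$ lies between $0$ and $2x/(x^2+v^2)$. Finally, $h(x)=b_q\int_{v_0}^\infty\frac{v^{q-1}}{x^2+v^2}\,dv$ is at most $x^{q-2}$ and at most $b_qv_0^{q-2}/(2-q)$.
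\end{proof}

\subsection{The case of \texorpdfstring{$0<q<1$}{0<q<1}}

\begin{theorem}\label{thm:small}
For $0<q\le1/2$, the power sum $F_q(p)$ can be estimated within $\eps$ using $O((n/\eps)^{\frac1{2q}})$ queries. For $1/2<q<1$, under a promise $p\in\cP$, the number of queries is
\[
O\Big((n/\eps)^{\frac1{2q}}+\eps^{-1}\sup_{p\in\cP}\sqrt{F_{2q-1}(p)}\Big)\le O\big((n/\eps)^{\frac1{2q}}+n^{1-q}/\eps\big).
\]
\end{theorem}
\begin{proof}
Let $v_0$ be a small constant multiple of $(\eps/n)^{1/q}$. Proposition~\ref{prop:power} gives $|F_q-S_g|\le\eps/2$ and $H\lesssim nv_0^{q-1}$. So $\sqrt{H/\eps}\lesssim v_0^{-1/2}\lesssim(n/\eps)^{\frac1{2q}}$.

It also gives $xg'(x)^2\lesssim x\max\{x,v_0\}^{2q-2}$. If $q\le1/2$, then $\sigma^2\lesssim nv_0^{2q-1}$, so $\sigma/\eps\lesssim v_0^{-1/2}$. If $q>1/2$, then $\sigma^2\lesssim\sup_\cP F_{2q-1}\le n^{2-2q}$ by concavity. Apply Theorem~\ref{thm:rational}.
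\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:renyi}]
Suppose that $F_q(p)\le M$ is known. For $q>1/2$, H\"older's inequality gives $F_{2q-1}\le n^{(1-q)/q}M^{(2q-1)/q}$. So for every $q<1$, Theorem~\ref{thm:small} achieves error $\delta M$ at cost
\begin{equation}\label{eq:renyi}
O\Big(M^{-\frac1{2q}}\big((n/\delta)^{\frac1{2q}}+n^{\frac1{2q}-\frac12}/\delta\big)\Big).
\end{equation}
Start with a power of two $M\ge n$. When $M=2^j>1$, estimate $F_q$ within $M/8$, with failure probability at most $2^{-j}/10$. If the estimate is at most $3M/8$, halve $M$ and continue; otherwise stop. Since $F_q\ge1$, we end with $M/4<F_q\le M$ unless some estimate fails. This search costs $O(\sum_jj(n/2^j)^{1/(2q)})=O(n^{1/(2q)})$. A final use of \eqref{eq:renyi}, with $\delta=(1-q)\eps/16$, gives the required relative accuracy.
\end{proof}

\subsection{The case of \texorpdfstring{$q>1$}{q>1}}

\begin{theorem}\label{thm:large}
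Let $0<\eps\le1$. For $1<q<2$, the power sum $F_q(p)$ can be estimated within $\eps$ using
\[
O\Big(\min\big\{\eps^{-\frac1{2(q-1)}},\ n^{1-q/2}/\sqrt\eps\big\}+1/\eps\Big)
\]
queries. For every $q\ge3/2$, $O(1/\eps)$ queries suffice.
\end{theorem}
\begin{proof}
Let $1<q<2$, and let $v_0$ be a small constant multiple of $\eps^{1/(q-1)}$. Since $\min\{x,v_0\}^q\le xv_0^{q-1}$, Proposition~\ref{prop:power} gives $|F_q-S_g|\le\eps/2$. It also gives $\sigma\lesssim1$ and
\[
H\lesssim\min\Big\{v_0^{q-2},\ \sup_pF_{q-1}(p)\Big\}=\min\{v_0^{q-2},n^{2-q}\}.
\]
Theorem~\ref{thm:rational} yields the first bound, which is $O(1/\eps)$ when $3/2\le q<2$.

For $q\ge2$, expand $x^q=\sum_{j\ge0}a_jf_j(x)$, where $f_j(x)=x(1-x)^j$ and $a_j=(-1)^j\binom{q-1}j$. The sum is finite for integer $q$, and $|a_j|\lesssim j^{-q}$ otherwise. In both cases $\sum_j(j+1)|a_j|<\infty$. We have
\[
f_j[x,y]=(1-x)^j-\sum_{l=0}^{j-1}(1-x)^l\,y(1-y)^{j-1-l}.
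\]
Let $B(r)$ be $(j+1)^{-1/2}$ times the vector whose entries are $1$ and all the numbers $r_i(1-r_i)^{j-1-l}$, for $i\le n$ and $l<j$. Then $\|B(r)\|\le1$, and $f_j[p_i,r_i]=\langle A_i(p),B(r)\rangle$ with $\|A_i(p)\|\le j+1$. By Rules 1 and 3, $\cost(F_q(p)-F_q(r))=O(1)$. Apply Lemma~\ref{lem:estimate} with $E=1$.
\end{proof}

\section{Lower Bounds}

Throughout this section, $n\ge3$, $f$ is bounded and Borel, and some algorithm estimates $S_f$ within $\eps>0$ using at most $T$ queries, where $T\ge1$ is an integer. Subtracting an affine function from $f$ shifts $S_f$ by a known constant and leaves $K_n$ unchanged. We therefore assume $f(0)=f(1)=0$. Put
\[
\varphi=f\circ\xx,\qquad\eta_m(\beta)=w(\xx(\beta))+m^{-2}\le3 .
\]
Since $\sqrt\xx$ is Lipschitz,
\begin{equation}\label{eq:eta}
\eta_m(\beta+s)\lesssim\eta_m(\beta)(1+m|s|)^2 .
\end{equation}

\subsection{A first-order bound}

\begin{lemma}\label{lem:first}
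We have $\sup_p|S_f(p)|\lesssim\eps T$ and $\|f\|_\infty\lesssim\eps T$. For all $m\ge1$ and all real $\beta,s$,
\begin{equation}\label{eq:first}
|\varphi(\beta+s)-\varphi(\beta)|\lesssim\eps\Big(\eta_m(\beta)+\frac Tm\sqrt{\eta_m(\beta)}\Big)(1+m|s|)^2 .
\end{equation}
\end{lemma}
\begin{proof}
Two distributions $p,r$ have oracles at operator distance $\|\sqrt p-\sqrt r\|_2$, related by a plane rotation. If this distance is at most $1/(4T)$, the output distributions are within $1/4$ in total variation. This forces $|S_f(p)-S_f(r)|\le2\eps$. Subdividing the great-circle arc from $\sqrt p$ to $\sqrt r$ gives, for all $p,r$,
\begin{equation}\label{eq:hybrid}
|S_f(p)-S_f(r)|\lesssim\eps\big(1+T\|\sqrt p-\sqrt r\|_2\big).
\end{equation}
Below, unlisted probabilities are zero.

\emph{Size.} Since $S_f$ vanishes at point masses, $A:=\sup|S_f|\lesssim\eps T$. For $x\le1/2$, comparing $(x,x,1-2x)$ with $(2x,1-2x)$ gives $|f(x)|\le\frac12\|f\|_\infty+A$. Also $|f(x)+f(1-x)|\le A$. Hence $\|f\|_\infty\le4A$.

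\emph{The interval $I=[1/8,3/8]$.} Let $0<h\le1/(4T)$ and $y,y+h,y',y'+h\in I$. Apply \eqref{eq:hybrid} to $(y+h,y',*)$ and $(y,y'+h,*)$, where $*$ is the remaining mass. It shows that the increments $f(y+h)-f(y)$ and $f(y'+h)-f(y')$ differ by $O(\eps)$. Average over $y'=1/8+jh$ for $0\le j<T$. These increments telescope, so their mean is at most $2\|f\|_\infty/T\lesssim\eps$ in absolute value. Thus every increment of length $h$ in $I$ is $O(\eps)$, and
\begin{equation}\label{eq:middle}
|f(y)-f(y')|\lesssim\eps(1+T|y-y'|)\qquad(y,y'\in I).
\end{equation}

\emph{The interval $[0,1/2]$.} Let $0\le x<y\le1/2$ and $k=\min\{n-2,\lfloor1/(2y)\rfloor\}$, so that $1/k\le4w(y)$. Suppose first that $k(y-x)\le1/4$, and compare
\[
\big(\underbrace{x,\dots,x}_k,\ \tfrac18+k(y-x),\ \tfrac78-ky\big)\quad\text{with}\quad\big(\underbrace{y,\dots,y}_k,\ \tfrac18,\ \tfrac78-ky\big).
\]
We have $k(y-x)\le2\sqrt k(\sqrt y-\sqrt x)$. So \eqref{eq:hybrid} and \eqref{eq:middle} give
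\[
k|f(y)-f(x)|\lesssim\eps\big(1+T\sqrt k(\sqrt y-\sqrt x)\big).
\]
If $k(y-x)>1/4$, the same bound follows in two steps through $(x+y)/2$, keeping the same $k$. Dividing by $k$, we get for $\alpha,\beta\in[0,\pi/2]$
\begin{equation}\label{eq:angle}
|\varphi(\alpha)-\varphi(\beta)|\lesssim\eps\big(W+T|\alpha-\beta|\sqrt W\big),\qquad W=\max\{w(\xx(\alpha)),w(\xx(\beta))\}.
\end{equation}

\emph{All angles.} For $\alpha,\beta\in[\pi/2,\pi]$, we have $W\ge1/2$ and $\varphi(\alpha)=S_f(\xx(\alpha),1-\xx(\alpha))-\varphi(\pi-\alpha)$. So \eqref{eq:angle} follows from \eqref{eq:hybrid} and the previous case. Passing through $\pi/2$ extends it to $[0,\pi]$. Evenness and periodicity extend it to $\R$. Now \eqref{eq:eta} gives \eqref{eq:first}.
\end{proof}

\subsection{A second-order bound}

\begin{lemma}\label{lem:second}
For all integers $m\ge1$ and $M$ with $|M|\ge4m$, and all $\beta$,
\[
\Big|\int\varphi(\beta+s)J_m(s)^2e^{\ii Ms}\Big|\lesssim\eps\Big(1+\frac{T^2}{m^2}\Big)\eta_m(\beta).
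\]
\end{lemma}
\begin{proof}
By conjugation, assume $M>0$. Write $J=J_m$, $\eta=\eta_m(\beta)$, $d=1+T^2/m^2$, and $y(s)=\varphi(\beta+s)-\varphi(\beta)$. Since $J^2$ has degree less than $2m$, the quantity to be bounded is $D=|\int yJ^2e^{\ii Ms}|$. We may assume $D>0$. By \eqref{eq:first} and \eqref{eq:kernel},
\begin{equation}\label{eq:var}
D^2\le\nu:=\int y^2J^2\lesssim\eps^2\eta d .
\end{equation}
Let $c_0,c_1\in(0,1/2)$ be small absolute constants, fixed below. If $\eta>c_0$, then \eqref{eq:var} already proves the lemma. Otherwise set
\[
k=\lfloor c_0/\eta\rfloor,\qquad t=c_1/d .
\]
Note that $1\le k\le\min\{n-1,m^2\}$.

\emph{Two priors.} For a phase $\gamma$, consider the unit vectors
\[
\psi_b(s)=J(s)\,\frac{1+e^{\ii(Ms+\gamma+bt)}}{\sqrt2}\in L^2(\TT),\qquad b=0,1 .
\]
They satisfy
\begin{equation}\label{eq:psi}
|\psi_b|^2\le2J^2,\qquad|\psi_1-\psi_0|\le t|J|,\qquad|\psi_1|^2-|\psi_0|^2=J^2\operatorname{Re}\big[(e^{\ii t}-1)e^{\ii(Ms+\gamma)}\big].
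\end{equation}
Choose $\gamma$ so that
\[
\delta:=\int y\,(|\psi_1|^2-|\psi_0|^2)=|e^{\ii t}-1|\,D\in[tD/2,\,tD],
\]
and put $\theta=\pi/(k\delta)$. We will show that $1/\theta\lesssim\eps$. This gives $D\lesssim\eps/(kt)\lesssim\eps\eta d$, as required.

\emph{The oracles.} Label the symbols $0,\dots,n-1$. For $\mathbf s\in\TT^k$, let
\[
a_j=\frac{1-e^{\ii(\beta+s_j)}}2,\qquad X_{\mathbf s}=\sum_{j=1}^k\big(a_j\ket j\bra0+\bar a_j\ket0\bra j\big),\qquad\cO_{\mathbf s}=U(X_{\mathbf s}).
\]
Here $U=e^{\ii\rho}$, where $\rho$ is a fixed real, smooth, compactly supported function equal to $\arcsin$ on $[-\frac12,\frac12]$. Each $\cO_{\mathbf s}$ is unitary. Call $\mathbf s$ \emph{good} if $\|a\|_2\le1/2$. For good $\mathbf s$,
\[
\cO_{\mathbf s}\ket0=\sqrt{1-\|a\|_2^2}\,\ket0+\ii\sum_ja_j\ket j,
\]
so $p_j=\xx(\beta+s_j)$ for $1\le j\le k$. Under either density $|\psi_b^{\otimes k}|^2$, \eqref{eq:kernel} and \eqref{eq:eta} give $\mathbb E\|a\|_2^2\lesssim k\eta\le c_0$. Fix $c_0$ so that $\mathbf s$ is good with probability at least $1-10^{-4}$.

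\emph{Computing a phase.} Let $Y(\mathbf s)=\sum_jy(s_j)$. For good $\mathbf s$, it equals $S_f(p)-f(p_0)-k\varphi(\beta)$. By Theorem~\ref{thm:ae} and \eqref{eq:first} with $m=T$, we can estimate $f(p_0)$ within $O(\eps)$ using $O(T)$ queries. Combine this with the given estimator, take medians, and defer measurements. We obtain a unitary $O(T)$-query circuit whose output $\hat Y$ is within $O(\eps)$ of $Y$, with probability at least $1-10^{-4}$, for each good $\mathbf s$.

Let $\mathcal A_{\mathbf s}$ run this circuit, apply the phase $e^{\ii\theta\hat Y}$, and run the circuit backwards. Then $\|\mathcal A_{\mathbf s}\ket{\mathbf0}-e^{\ii\theta Y}\ket{\mathbf0}\|^2=\mathbb E|e^{\ii\theta\hat Y}-e^{\ii\theta Y}|^2$. We write $X$, $\cO$, and $\mathcal A$ for the operators controlled by an input register $L^2(\TT^k)$. Averaging over $\mathbf s$,
\begin{equation}\label{eq:final}
\big\|\mathcal A(\psi_b^{\otimes k}\otimes\ket{\mathbf0})-(e^{\ii\theta y}\psi_b)^{\otimes k}\otimes\ket{\mathbf0}\big\|^2\le O(\theta^2\eps^2)+8\cdot10^{-4}.
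\end{equation}
If the right-hand side exceeds $10^{-2}$, then $1/\theta\lesssim\eps$ and we are done. Assume from now on that it does not.

\emph{The adversary operator.} Fix a smooth real function $\vartheta$ that equals $0$ on $(-\infty,1]$ and $1$ on $[3,\infty)$. Let $B$ be the Fourier multiplier on $L^2(\TT)$ with symbol
\[
\lambda(\xi)=\exp\big(\ii t\,\vartheta(\xi/m)-t\,\vartheta'(\xi/m)^2\big),
\]
and let $\Gamma=B^{\otimes k}$. Then $\|B\|\le1$ and $\|B-I\|\lesssim t$. The frequencies of $J$ are below $m$, and those of $Je^{\ii Ms}$ are above $3m$. Hence $B\psi_0=\psi_1$ and $B^*\psi_1=\psi_0$.

The derivative of $\ii\vartheta-(\vartheta')^2$ is $\vartheta'(\ii-2\vartheta'')$. So Taylor's formula gives
\[
|\lambda(\xi+1)-\lambda(\xi)|\lesssim t\big(|\vartheta'(\xi/m)|/m+m^{-2}\big).
\]
For $\boldsymbol\xi\in\mathbb Z^k$, write $\Gamma(\boldsymbol\xi)=\prod_j\lambda(\xi_j)$ and $N=\sum_j\vartheta'(\xi_j/m)^2$. Any product of $k-1$ of these factors has modulus $O(e^{-tN})$. Since $k\le m^2$ and $t\le1$,
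\begin{equation}\label{eq:grad}
\sum_j|\Gamma(\boldsymbol\xi+\mathbf e_j)-\Gamma(\boldsymbol\xi)|^2\lesssim e^{-2tN}t^2\Big(\frac N{m^2}+\frac k{m^4}\Big)\lesssim\frac t{m^2}.
\end{equation}

Multiplication by $e^{\ii s_j}$ shifts $\boldsymbol\xi$ by $\mathbf e_j$. Thus $\sum_j[\Gamma,a_j]^*[\Gamma,a_j]$ is diagonal in the Fourier basis, with entries equal to one quarter of the left-hand side of \eqref{eq:grad}. The same holds with $\Gamma^*$ in place of $\Gamma$. These two facts bound the column part and the row part of $[\Gamma,X]$, so $\|[\Gamma,X]\|\lesssim\sqrt t/m$.

Since $U-1$ is smooth and compactly supported, $U(x)=1+\int_\R\omega(\tau)e^{\ii\tau x}\,d\tau$ for a Schwartz function $\omega$. Duhamel's formula gives $\|[\Gamma,e^{\ii\tau X}]\|\le|\tau|\,\|[\Gamma,X]\|$. Hence $\|[\Gamma,\cO]\|\lesssim\sqrt t/m$. The same bound holds for inverse and controlled queries, and all other gates commute with $\Gamma$. Therefore
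\[
\|[\Gamma,\mathcal A]\|\lesssim T\sqrt t/m\le\sqrt{c_1}.
\]
Fix $c_1$ so that this norm is at most $1/10$. The inner product $\langle\psi_1^{\otimes k}\otimes\mathbf0,\Gamma(\psi_0^{\otimes k}\otimes\mathbf0)\rangle$ equals $1$. It changes by at most $1/10$ when $\mathcal A$ is applied to both initial states. Together with \eqref{eq:final}, this gives
\begin{equation}\label{eq:near}
|z^k-1|\le\frac3{10},\qquad\text{where }z=\langle e^{\ii\theta y}\psi_1,\ B(e^{\ii\theta y}\psi_0)\rangle .
\end{equation}

\emph{The final overlap.} Let $\zeta=e^{\ii\theta y}-1$, so that $\zeta+\bar\zeta+|\zeta|^2=0$. Expanding $z$ and using $B\psi_0=\psi_1$ and $B^*\psi_1=\psi_0$, we find
\[
z=1+\int\bar\zeta\,(|\psi_1|^2-|\psi_0|^2)+\Big(\langle\zeta\psi_1,B(\zeta\psi_0)\rangle-\|\zeta\psi_0\|^2\Big).
\]
We have $\bar\zeta=-\ii\theta y+O(\theta^2y^2)$, so by \eqref{eq:psi} the integral equals $-\ii\theta\delta+O(t\theta^2\nu)$. The last bracket is $O(t\theta^2\nu)$, by \eqref{eq:psi}, $|\zeta|\le\theta|y|$, and $\|B-I\|\lesssim t$. Since $\delta^2\le t\nu$, it follows that
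\[
z=e^{-\ii\theta\delta}+O(t\theta^2\nu)=e^{-\ii\pi/k}+O(t\theta^2\nu).
\]
As $|z|\le1$, we get $|z^k+1|\lesssim kt\theta^2\nu$. By \eqref{eq:near}, the left-hand side is at least $1.7$. Therefore $1/\theta\lesssim\sqrt{kt\nu}$, which is $O(\eps)$ by \eqref{eq:var}.
\end{proof}

\subsection{Arbitrary functionals}

\begin{theorem}\label{thm:lower}
We have $K_n(f,T)\lesssim\eps\log(nT)$.
\end{theorem}
\begin{proof}
For $m$ a power of two, let $Q_m=\varphi*(V_{32m}-V_{16m})$, and write $Q_m=P_m\circ\xx$. The frequencies of $Q_m$ satisfy $8m<|\xi|<32m$. Let
\[
L(s)=\frac{J_m(s)^2}{J_m(0)^2}\sum_{4m\le|M|\le34m}e^{\ii Ms}.
\]
The Fourier coefficients of $J_m^2$ are supported in $(-2m,2m)$ and sum to $J_m(0)^2$. So $\hat L(\xi)=1$ for $8m\le|\xi|\le32m$, and $Q_m=(\varphi*L)*(V_{32m}-V_{16m})$.

The sum defining $L$ has $O(m)$ terms, and $J_m(0)^2\ge m$. Lemma~\ref{lem:second} thus gives $|\varphi*L|\lesssim\eps(1+T^2/m^2)\eta_m$. By \eqref{eq:kernel} and \eqref{eq:eta},
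\begin{equation}\label{eq:blocks}
|Q_m^{(j)}|\lesssim\eps\,m^j(1+T^2/m^2)\,\eta_m\qquad(j=0,1,2).
\end{equation}
Let $m_0$ and $m_1$ be the least powers of two that are at least $T$ and $T\sqrt n$, respectively. Define the polynomial $g$ by
\[
g\circ\xx=\varphi*V_{16m_0}=\varphi*V_{16}+\sum_{m<m_0}Q_m,
\]
where all sums over $m$ run through powers of two. We bound the three terms of \eqref{eq:K}.

\emph{Second derivative.} For $x=\xx(\alpha)$ with $0<\alpha<\pi$, the chain rule gives
\[
x(1-x)P_m''(x)=Q_m''(\alpha)-Q_m'(\alpha)\cot\alpha .
\]
The derivative $Q_m'$ vanishes at $0$ and $\pi$. So the last term is bounded by the supremum of $|Q_m''|$ between $\alpha$ and the nearer of these two points. On that interval, $\eta_m\le2\eta_m(\alpha)$. For $m<m_0$, \eqref{eq:blocks} therefore gives $x(1-x)|P_m''|\lesssim\eps T^2(w+m^{-2})$. Lemma~\ref{lem:endpoint} removes the term $m^{-2}$. The piece $\varphi*V_{16}$ has bounded degree and size $O(\eps T)$, so its second derivative in $x$ is $O(\eps T)$. Summing,
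\[
x(1-x)|g''(x)|\lesssim\eps T^2w(x)\log(2T).
\]

\emph{First derivative.} Since $\int V_{16m_0}'=0$, \eqref{eq:first} and \eqref{eq:kernel} give $|(g\circ\xx)'|\lesssim\eps T\sqrt{\eta_{m_0}}$. The square of the left-hand side is $x(1-x)g'(x)^2$. By Lemma~\ref{lem:endpoint},
\[
x(1-x)g'(x)^2\lesssim\eps^2T^2w(x).
\]

\emph{Approximation error.} We have
\[
\varphi-g\circ\xx=\sum_{m_0\le m<m_1}Q_m+(\varphi-\varphi*V_{16m_1}).
\]
By \eqref{eq:first} and \eqref{eq:kernel}, the last term is $O(\eps(\eta_{m_1}+\sqrt{\eta_{m_1}/n}))=O(\eps\,w\circ\xx)$. The sum has $O(\log n)$ terms. For each of them, \eqref{eq:blocks} and Lemma~\ref{lem:endpoint} give $|P_m-P_m(0)|\lesssim\eps w$. Add the constant $\sum_{m_0\le m<m_1}P_m(0)$ to $g$. This leaves its derivatives unchanged and gives $|f-g|\lesssim\eps w\log n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:plugin}]
Choose $c,g$ for which the terms of \eqref{eq:K} are at most $\kappa$. Replacing $S_f$ by $c+S_g$ at both $p$ and $\hat p$ changes the error by at most $4\kappa$. The linear term $\sum_ig'(p_i)(\hat p_i-p_i)$ has mean zero and variance
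\[
\frac1{2T^2}\sum_{i\ne j}p_ip_j(g'(p_i)-g'(p_j))^2\le\frac2{T^2}\sum_ip_i(1-p_i)g'(p_i)^2\le4\kappa^2 .
\]
Let $0<x<1$ and let $u$ lie between $x$ and $y\in[0,1]$. Both $|y-u|/u$ and $|y-u|/(1-u)$ are largest at $u=x$, and $\frac{w(u)}{u(1-u)}=\frac1{nu}+\frac{1+1/n}{1-u}$. So Taylor's formula gives
\[
|g(y)-g(x)-g'(x)(y-x)|\le\kappa T^2(y-x)^2\frac{w(x)}{x(1-x)}.
\]
With $x=p_i$ and $y=\hat p_i$, the right-hand side has expectation $\kappa w(p_i)$. If $p_i\in\{0,1\}$, the remainder is zero. The total expected error is at most $4\kappa+2\kappa+2\kappa$. Theorem~\ref{thm:lower} gives the second claim.
\end{proof}

\subsection{Tsallis entropy}

\begin{theorem}\label{thm:tsalower}
Under the hypotheses of Theorem~\ref{thm:tsallis}, the expressions in the last column of Table~\ref{tab} are lower bounds on the query complexity.
\end{theorem}
\begin{proof}
After rescaling $\eps$, suppose that $F_q$ is estimated within $\eps$. Comparing the uniform distribution with a point mass in \eqref{eq:hybrid} gives $|n^{1-q}-1|\lesssim\eps T$. Thus $T\gtrsim\max\{1,n^{1-q}\}/\eps$. For small $c_q$ this excludes $T=1$, and hence also algorithms with no queries. It settles the case $q\ge3/2$.

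Now let $q<3/2$. Subtracting an affine function from $x^q$ affects only the frequencies $|\xi|\le1$ of $\varphi$. For $\xi\ge2$, the beta integral and the reflection formula for Euler's gamma function give
\[
\int|\sin(s/2)|^{2q}e^{\ii\xi s}=\frac{(-1)^\xi\,\Gamma(2q+1)}{4^q\,\Gamma(q+\xi+1)\Gamma(q-\xi+1)}=-\frac{\Gamma(2q+1)\sin(\pi q)}{4^q\pi}\cdot\frac{\Gamma(\xi-q)}{\Gamma(\xi+q+1)}.
\]
These numbers all have the same sign, and their magnitude is $\Theta(\xi^{-2q-1})$. The Fourier coefficients of $J_m^2$ are nonnegative, are supported in $(-2m,2m)$, and sum to at least $m$. So Lemma~\ref{lem:second}, with $\beta=0$ and $M=4m$, gives a constant $C_q$ such that
\begin{equation}\label{eq:master}
m^{-2q}\le C_q\,\eps\Big(1+\frac{T^2}{m^2}\Big)\Big(\frac1n+\frac1{m^2}\Big)\qquad\text{for every integer }m\ge1 .
\end{equation}
\begin{itemize}
\item For $0<q<1$, take $m=\lfloor(n/(8C_q\eps))^{1/(2q)}\rfloor$. If $c_q$ is small enough, then $m\ge\sqrt n$. So \eqref{eq:master} gives $8\le2(1+T^2/m^2)$, and $T\ge m\gtrsim(n/\eps)^{1/(2q)}$.
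\item For $1<q<3/2$, take $m=\lfloor\min\{\sqrt n,(4C_q\eps)^{-1/(2q-2)}\}\rfloor$, which is at least $1$ for small $c_q$. Then \eqref{eq:master} gives $m^{2-2q}\le2C_q\eps(1+T^2/m^2)$, while $2C_q\eps\le m^{2-2q}/2$. Hence
\[
T\gtrsim\frac{m^{2-q}}{\sqrt\eps}\gtrsim\min\Big\{\frac{n^{1-q/2}}{\sqrt\eps},\ \eps^{-\frac1{2(q-1)}}\Big\}.
\]
\end{itemize}
Combining each case with $T\gtrsim\max\{1,n^{1-q}\}/\eps$ completes the proof.
\end{proof}

\end{document}
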